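\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{assumption}{Assumption}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{A short martingale proof of the fluctuation theorem for
1-dimensional Schr\"odinger operators with random decaying potential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Mashiko, Marui, Maruyama, and
Nakano \cite{M} on the fluctuation of $\Tr f(H_{\alpha,N})$. Here
$H_{\alpha,N}$ is the discrete Schr\"odinger operator on $[1,N]$ with
potential $X_n/n^{\alpha}$, $\alpha>0$, the $X_n$ are i.i.d., centered
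and bounded by $C_X$, and $f$ is a real power series with radius of
convergence larger than $C_X+2$. Up to a uniformly convergent boundary
term, the centered trace is a martingale whose rescaled increments
approach a stationary sequence. This gives the convergence above the
critical exponent and the CLT at and below it, by one argument for the
three critical exponents $1/2$, $1/4$, $1/6$, and without using the known
result for polynomials. It also shows that the convergence is almost sure
in all three cases, as conjectured in \cite{M}.
\end{abstract}

\section{Introduction}
The spectral type of a one-dimensional Schr\"odinger operator with random
decaying potential depends on the rate of decay (see e.g.\ \cite{KLS}),
and so do the fluctuations of its linear eigenvalue statistics
\cite{N,B,M}. This paper concerns the latter, for the operator on
$\ell^2([1,N])$ given by
\[
(H_{\alpha,N}u)_n:=u_{n+1}+u_{n-1}+\frac{X_n}{n^{\alpha}}\,u_n,
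\qquad u_0=u_{N+1}=0,
\]
where $\alpha>0$. We write
\[
F_N(f):=\Tr f(H_{\alpha,N})-\E[\Tr f(H_{\alpha,N})].
\]
For polynomial $f$, Breuer, Grinshpon, and White \cite{B} found an
exponent $\alpha_c\in\{1/2,1/4,1/6\}$, depending on $f$, such that
$F_N(f)$ converges almost surely if $\alpha>\alpha_c$ and obeys a CLT if
$\alpha\le\alpha_c$. Mashiko, Marui, Maruyama, and Nakano \cite{M}
extended this to power series, with convergence in probability in place of
almost sure convergence when $\alpha_c=1/4$ or $1/6$. Their proof has six
parts, one for each exponent and each regime. It takes the three
polynomial CLTs of \cite{B} as input, truncates $f$, and controls the
errors by estimating sums of covariances.

Our purpose is to give a direct proof, which needs neither the polynomial
case, nor truncation, nor covariance estimates. It rests on the
representation
\begin{equation}\label{idea}
F_N(f)=\sum_{n=1}^N D_n+R_N,\qquad
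D_n=n^{-\ell\alpha}\bigl(Z_n+o(1)\bigr),\qquad \ell=\frac1{2\alpha_c},
\end{equation}
where the $D_n$ are martingale differences which do not depend on $N$,
the sequence $Z_n$ is bounded, stationary and ergodic, and $R_N$
converges. Both limits hold in $L^\infty$, and both follow from a single
summability bound. From probability theory we use two textbook theorems
\cite{D}: an $L^2$-bounded martingale converges a.s.\ and in $L^2$, and
the averages of the shifts of a bounded measurable function of an i.i.d.\
sequence converge a.s.\ to its mean (the ergodic theorem).

Several ingredients come from earlier work. The expansion of a trace into
lattice paths is classical; its use for this model, and the cancellations
which produce the three exponents, are due to \cite{B}. The closest method
is that of Nakano and Trinh \cite{NT} and Trinh \cite{T}, who use
martingale differences for Jacobi matrices with independent entries. In
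particular, formula (\ref{proj}) below is \cite[Lemma 3.2]{T}, which leads
there to a CLT for polynomials under hypotheses on the limiting variance
and on fourth moments. For the Anderson model without decay, Pastur and
Shcherbina \cite{PS} express the limiting variance through one martingale
difference, as we do. Approximation by stationary martingale differences
goes back to Gordin \cite{G}, and the last step of our CLT is McLeish's
argument \cite{Mc}. What we add is the representation (\ref{idea}).

The hypotheses are those of \cite{M}, and are in force throughout.

\begin{assumption}
(1) The $X_n$ are i.i.d.\ real random variables with $\E[X_n]=0$,
$\eta^2:=\E[X_n^2]>0$, and $|X_n|\le C_X$ a.s.\\
(2) $f(x)=\sum_{j\ge0}c_jx^j$ has real coefficients and radius of
convergence larger than $C_X+2$.
\end{assumption}

\subsection{Analytic test functions}
A \emph{loop} of length $|y|=j\ge0$ is a sequence of integers
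$y=(y_0,\dots,y_j)$ with $y_j=y_0$ and $|y_t-y_{t-1}|\le1$. Its starting
point is arbitrary. If $y_{t-1}=y_t=h$, the $t$-th step is \emph{flat, of
level $h$}. Let $\beta_y(h)$ be the number of flat steps of level $h$, and
$\nu(y)$ the total number of flat steps. Thus $\beta_y$ is a multi-index,
that is, a finitely supported map $\beta:\Z\to\{0,1,2,\dots\}$. We put
$|\beta|:=\sum_h\beta(h)$, write $\delta^s$ for the indicator function of
$\{s\}$, and set $\delta:=\delta^0$. For $\beta\ne0$, let
\[
p^j(\beta):=\sharp\{y : |y|=j,\ \beta_y=\beta\},\qquad
a(\beta):=\sum_{j}c_j\,p^j(\beta).
\]
Translating each loop so that it starts at $0$ shows that $p^j(\beta)$ is
the number denoted by the same symbol in \cite{B,M}. For example,
$p^j(\delta)=j\binom{j-1}{(j-1)/2}$ for odd $j$, and $p^j(\delta)=0$ for
even $j$. We distinguish three cases.
\begin{center}
\begin{tabular}{llll}
{\bf Case A :} & $f$ is arbitrary, & $\ell:=1$, & $\alpha_c:=1/2$.\\
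{\bf Case B :} & $f$ is even, & $\ell:=2$, & $\alpha_c:=1/4$.\\
{\bf Case C :} & $f$ is odd and $a(\delta)=0$, & $\ell:=3$, & $\alpha_c:=1/6$.
\end{tabular}
\end{center}
Since $p^1(\delta)=1$, Case C means that $f$ is odd and
$f(x)=\sum_{j\ge3}c_j(x^j-p^j(\delta)x)$. In this case we denote by $f_k$
the sum of the terms with $j\le k$. Finally, let $\mu_k:=\E[X_1^k]$ and
\[
g_t(N):=\Bigl(\frac{N^{1-t}}{1-t}\Bigr)^{1/2}\quad(0<t<1),\qquad
g_1(N):=(\log N)^{1/2}.
\]

\begin{theorem}\label{thm1}
Under the Assumption, let $f$ belong to Case $\sharp$, where $\sharp=A,B$
or $C$.

\smallskip\noindent
(1) If $\alpha>\alpha_c$, then $F_N(f)$ converges a.s.\ and in $L^2$ to a
random variable $Q$ with finite variance. If $\alpha>2\alpha_c$, then $Q$
is bounded.

\smallskip\noindent
(2) If $0<\alpha\le\alpha_c$, then
\[
\frac{F_N(f)}{g_{\alpha/\alpha_c}(N)}\stackrel{d}{\to}
N(0,\sigma_\sharp(f)^2).
\]
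(3) The variances, which may vanish, are
\begin{align*}
\sigma_A(f)^2&=a(\delta)^2\eta^2,\\
\sigma_B(f)^2&=a(2\delta)^2(\mu_4-\eta^4)
 +\eta^4\sum_{s\ge1}a(\delta+\delta^s)^2,\\
\sigma_C(f)^2&=\Var\bigl(a(3\delta)X_1^3+2\eta^2bX_1\bigr)
 +2(\eta^2\mu_4-\eta^6+\mu_3^2)\sum_{s\ge1}b_s^2\\
&\qquad+\eta^6\sum_{0<s<t}a(\delta+\delta^s+\delta^t)^2,
\end{align*}
where $b_s:=a(2\delta+\delta^s)$ and $b:=\sum_{s\ge1}b_s$. Moreover, in
Case C, $\sigma_C(f)^2=\lim_{k\to\infty}\sigma_C(f_k)^2$.
\end{theorem}

This contains Theorem 1 of \cite{M}, together with the almost sure
convergence in Cases B and C which is conjectured after that theorem. We
have corrected two misprints of \cite{M}. There $g_t$ lacks the square
root, which is present in \cite{B} and is already needed for $f(x)=x$.
Also, the second of the two expressions for $f$ in Case C lacks a factor
$c_j$. Our $f_k$ differs from the Taylor polynomial used in \cite{M} only
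in the coefficient of $x$, on which the formula for $\sigma_C$ does not
depend.

The two other theorems of \cite{M} follow in a few more lines, the first
of them after a correction.

\subsection{Joint limit}
\begin{theorem}\label{thm2}
Let $f^{(1)},\dots,f^{(d)}$ satisfy the Assumption and belong to the same
Case $\sharp$, and let $0<\alpha\le\alpha_c$. Then
$\bigl(F_N(f^{(i)})/g_{\alpha/\alpha_c}(N)\bigr)_{i=1}^d
\stackrel{d}{\to}N(0,\Sigma)$, where
\[
\Sigma_{ij}=\tfrac14\bigl\{\sigma_\sharp(f^{(i)}+f^{(j)})^2
-\sigma_\sharp(f^{(i)}-f^{(j)})^2\bigr\}.
\]
\end{theorem}

In \cite{M} the covariance is stated as
$\sigma_\sharp(f^{(i)})\sigma_\sharp(f^{(j)})$. This is correct in Case A
if $\sigma_A(f)$ is read as $a(\delta)\eta$, but not in general: see the
example in Section 4.

\subsection{The expectation value}
Let $X^y:=\prod_hX_h^{\beta_y(h)}$, where we extend $\{X_n\}$ to an
i.i.d.\ family indexed by $\Z$, and set
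\[
S_k(N):=\sum_{n=1}^Nn^{-k\alpha},\qquad
A_k:=\sum_{y\,:\,y_0=0,\ \nu(y)=k}c_{|y|}\,\E[X^y].
\]
Note that $S_0(N)=N$ and $A_1=0$.

\begin{theorem}\label{thm3}
Under the Assumption, for every $\alpha>0$,
\[
\E[\Tr f(H_{\alpha,N})]-\sum_{0\le k\le1/\alpha}A_kS_k(N)
\]
has a finite limit as $N\to\infty$.
\end{theorem}

Section 2 establishes (\ref{idea}), and Section 3 deduces Theorem
\ref{thm1} from it. Theorems \ref{thm2} and \ref{thm3} are proved in
Sections 4 and 5.

\section{Preliminaries}
We write $\|\cdot\|$ for the $L^\infty$ norm of a random variable, and
$C$ for deterministic constants independent of $n$ and $N$.

\subsection{Loops with flat steps}
Put $v_h:=h^{-\alpha}$ for $h\ge1$ and $v_h:=0$ for $h\le0$. For a loop
$y$, let
\[
c_y:=c_{|y|},\qquad v^y:=\prod_hv_h^{\beta_y(h)}\in[0,1]\qquad(0^0:=1),
\]
and let $y+n$ be its translate by $n$. The only counting we need is
\begin{equation}\label{count}
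\sum_{w\in\{-1,0,1\}^j}C_X^{\sharp\{t\,:\,w_t=0\}}=(C_X+2)^j.
\end{equation}
The operator norm of $H_{\alpha,N}$ is at most $C_X+2$, so that
$f(H_{\alpha,N})=\sum_jc_jH_{\alpha,N}^j$. Writing out the matrix
products, we obtain
\begin{equation}\label{trace}
\Tr f(H_{\alpha,N})=\sum_{y\subset[1,N]}c_y\,v^yX^y.
\end{equation}
A loop is determined by its starting point and its increments. Hence, by
(\ref{count}), the norms of the terms in (\ref{trace}) add up to at most
$N\sum_j|c_j|(C_X+2)^j<\infty$.

Let $\cL_n$ be the set of all loops which have a flat step of level $n$.

\begin{lemma}\label{sum}
For each $q\ge0$, the number
$K_q:=\sum_{y\in\cL_n}|c_y|\,|y|^q\,C_X^{\nu(y)}$ is finite and does not
depend on $n$.
\end{lemma}

\begin{proof}
Translation by $n$ maps $\cL_0$ onto $\cL_n$. A loop of length $j$ in
$\cL_n$ is determined by its increments and the time of its first flat
step of level $n$. By (\ref{count}) and the Assumption,
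$K_q\le\sum_j|c_j|\,j^{q+1}(C_X+2)^j<\infty$.
\end{proof}

In particular, the series defining $a(\beta)$ converges absolutely, and
$\sum_{\beta(0)\ge1,\,|\beta|=k}|a(\beta)|\le K_0C_X^{-k}$, so the series
in Theorem \ref{thm1}(3) do as well.

A loop has as many up steps as down steps, so $\nu(y)$ and $|y|$ have the
same parity. Thus $a(\beta)=0$ if $f$ is even and $|\beta|=1$, or if $f$
is odd and $|\beta|=2$. Since also $a(\delta^s)=a(\delta)$, we have in
each of the three cases
\begin{equation}\label{vanish}
a(\beta)=0\qquad\mbox{for }0<|\beta|<\ell.
\end{equation}
This is all that the proof of Theorem \ref{thm1}(1), (2) uses about the
cases.

\subsection{Two lemmas for the proof of Theorem 1}
Let $\cF_n:=\sigma(X_h:h\le n)$ and
$P_n:=\E[\,\cdot\,|\cF_n]-\E[\,\cdot\,|\cF_{n-1}]$. By independence, a
monomial $X^\beta:=\prod_hX_h^{\beta(h)}$ satisfies
\begin{equation}\label{proj}
P_nX^\beta=\Bigl(\prod_{h<n}X_h^{\beta(h)}\Bigr)
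\bigl(X_n^{\beta(n)}-\mu_{\beta(n)}\bigr)\prod_{h>n}\mu_{\beta(h)}.
\end{equation}
Hence $\|P_nX^y\|\le2C_X^{\nu(y)}$, and $P_nX^y=0$ unless $y\in\cL_n$.
The trace is $\cF_N$-measurable and independent of $\cF_0$, so applying
$P_1+\dots+P_N$ to (\ref{trace}) gives
\begin{equation}\label{doob}
F_N(f)=\sum_{n=1}^N\ \sum_{y\in\cL_n,\ y\subset[1,N]}c_y\,v^yP_nX^y.
\end{equation}
We drop the constraint $y\subset[1,N]$, and define
\[
D_n:=\sum_{y\in\cL_n}c_y\,v^yP_nX^y,\qquad
Z_n:=\sum_{y\in\cL_n,\ \nu(y)=\ell}c_y\,P_nX^y.
\]
By Lemma \ref{sum}, both series converge absolutely in $L^\infty$, and
$\|Z_n\|\le2K_0$. Therefore $D_n$ is $\cF_n$-measurable and
$\E[D_n|\cF_{n-1}]=0$. Moreover, $Z_n$ is obtained from $Z_0$ by the shift
$X_h\mapsto X_{h+n}$.

\begin{lemma}\label{boundary}
$R_N:=F_N(f)-\sum_{n=1}^ND_n$ converges in $L^\infty$ as $N\to\infty$.
\end{lemma}

\begin{proof}
By (\ref{doob}), $-R_N$ is the sum of $c_yv^yP_nX^y$ over $1\le n\le N$
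and over the loops $y\in\cL_n$ which leave $[1,N]$. For given $n$, the
loops which visit $0$ have $|y|\ge n$. Their contribution does not depend
on $N$ and has norm at most $2K_2n^{-2}$, which is summable in $n$. The
remaining loops visit $N+1$, so $|y|\ge N+1-n$. As $v^y\le n^{-\alpha}$
on $\cL_n$, their total contribution has norm at most
\[
2K_2\sum_{n=1}^N\frac{n^{-\alpha}}{(N+1-n)^2}\le C(N^{-1}+N^{-\alpha}),
\]
as one sees by splitting the sum at $n=N/2$.
\end{proof}

\begin{lemma}\label{stationary}
$\|n^{\ell\alpha}D_n-Z_n\|\to0$ as $n\to\infty$. In particular,
$\|D_n\|\le Cn^{-\ell\alpha}$.
\end{lemma}

\begin{proof}
The factor $v^yP_nX^y$ depends on $y$ only through $\beta_y$. Thus, by
(\ref{vanish}), the loops with $\nu(y)<\ell$ contribute zero to $D_n$.
Writing the other loops as $y+n$ with $y\in\cL_0$, we get
\begin{equation}\label{dct}
\|n^{\ell\alpha}D_n-Z_n\|\le2\sum_{y\in\cL_0,\ \nu(y)\ge\ell}
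|c_y|\,C_X^{\nu(y)}\,\bigl|n^{\ell\alpha}v^{y+n}-1(\nu(y)=\ell)\bigr|.
\end{equation}
If the flat steps of $y$ have levels $h_1,\dots,h_{\nu(y)}$, then
\[
n^{\ell\alpha}v^{y+n}=\prod_{i\le\ell}\bigl(n^\alpha v_{n+h_i}\bigr)
\prod_{i>\ell}v_{n+h_i}.
\]
Each of the first $\ell$ factors tends to $1$. It is at most
$(1+|h_i|)^\alpha\le|y|^\alpha$, because $n\le(1+|h|)(n+h)$ whenever
$n+h\ge1$. The other factors lie in $[0,1]$ and tend to $0$. So each term
of (\ref{dct}) tends to $0$ and is at most
$|c_y|C_X^{\nu(y)}|y|^{\ell\alpha}$. Since $K_{\ell\alpha}<\infty$,
dominated convergence applies.
\end{proof}

\section{Proof of Theorem 1}
Let $M_N:=\sum_{n=1}^ND_n$ and $t:=2\ell\alpha=\alpha/\alpha_c$. By Lemma
\ref{boundary}, and since $g_t(N)\to\infty$ for $t\le1$, it suffices to
prove (1) and (2) for the martingale $M_N$ in place of $F_N(f)$.

\subsection{Proof of (1)}
If $t>1$, then $\E[M_N^2]=\sum_{n\le N}\E[D_n^2]\le
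C\sum_{n\ge1}n^{-t}<\infty$ by Lemma \ref{stationary}. Hence $M_N$
converges a.s.\ and in $L^2$. If $\alpha>2\alpha_c$, then $\ell\alpha>1$
and $\sum_n\|D_n\|<\infty$, so the limit is bounded. \qed

\subsection{Proof of (2)}
Let $t\le1$. We prove the CLT with variance $\sigma^2:=\E[Z_0^2]$. By the
ergodic theorem, $N^{-1}\sum_{n\le N}Z_n^2\to\sigma^2$ a.s. By Lemma
\ref{stationary}, $U_N:=N^{-1}\sum_{n\le N}n^tD_n^2$ has the same limit.
Summation by parts gives
\[
\sum_{n=1}^ND_n^2=N^{1-t}U_N+\sum_{n=1}^{N-1}
n\bigl(n^{-t}-(n+1)^{-t}\bigr)U_n.
\]
The coefficients of the $U_n$ are nonnegative, and their sum is
$\sum_{n\le N}n^{-t}\sim g_t(N)^2\to\infty$. Therefore
\begin{equation}\label{qv}
g_t(N)^{-2}\sum_{n=1}^ND_n^2\to\sigma^2\qquad\mbox{a.s.}
\end{equation}
We conclude by the argument of \cite{Mc}, which is brief for bounded
increments. Fix $u\in\mathbf{R}$, and for $N\ge2$ put
\[
\xi_n:=\frac{uD_n}{g_t(N)},\qquad\Pi_N:=\prod_{n=1}^N(1+i\xi_n).
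\]
The martingale property gives $\E[\Pi_N]=1$. By Lemma \ref{stationary},
$\sum_{n\le N}\|\xi_n\|^2\le C$ and $\max_{n\le N}\|\xi_n\|\to0$. Hence
$|\Pi_N|^2=\prod_n(1+\xi_n^2)\le e^C$ and
$\sum_{n\le N}\|\xi_n\|^3\to0$. Since
$e^{ix}=(1+ix)\exp(-x^2/2+O(|x|^3))$ as $x\to0$, (\ref{qv}) implies
\[
e^{iuM_N/g_t(N)}-e^{-u^2\sigma^2/2}\,\Pi_N\to0\qquad\mbox{a.s.}
\]
The left-hand side is uniformly bounded. Taking expectations, we obtain
$\E[e^{iuM_N/g_t(N)}]\to e^{-u^2\sigma^2/2}$. \qed

\subsection{Proof of (3)}
We have to evaluate the second moment of
$Z_0=\sum_{|\beta|=\ell}a(\beta)P_0X^\beta$. By (\ref{proj}), a term
vanishes if $\beta(0)=0$, or if $\beta(h)=1$ for some $h>0$. Also,
$a(\beta)$ is invariant under translation and reflection of $\beta$. In
Cases A and B we thus find, respectively,
\begin{equation}\label{ZAB}
Z_0=a(\delta)X_0,\qquad
Z_0=a(2\delta)(X_0^2-\eta^2)+\sum_{s\ge1}a(\delta+\delta^s)X_0X_{-s}.
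\end{equation}
In Case C, the surviving multi-indices are $3\delta$, then
$2\delta+\delta^{-s}$ and $\delta+2\delta^{\pm s}$ ($s\ge1$), which all
have coefficient $b_s$, and finally $\delta+\delta^{-s}+\delta^{-s'}$
($0<s<s'$). Collecting them gives
\begin{align*}
Z_0&=\bigl\{a(3\delta)(X_0^3-\mu_3)+2\eta^2bX_0\bigr\}
+\sum_{s\ge1}b_s\bigl\{(X_0^2-\eta^2)X_{-s}+X_0(X_{-s}^2-\eta^2)\bigr\}\\
&\qquad+\sum_{0<s<s'}a(\delta+\delta^s+\delta^{s'})X_0X_{-s}X_{-s'}.
\end{align*}
In each case, the summands involve distinct sets of sites, namely
$\{0\}$, $\{0,-s\}$ or $\{0,-s,-s'\}$, and each has mean zero in every
one of its variables. They are therefore orthogonal, and adding their
second moments yields the three formulas.

In Case C, replacing $f$ by $f_k$ removes from $Z_0$ exactly the loops of
length greater than $k$. This changes $Z_0$ by at most $2K_1/k$ in norm,
so $\sigma_C(f_k)^2\to\sigma_C(f)^2$. \qed

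\medskip\noindent
{\bf Remark.} When $\sigma_C(f)^2$ is multiplied out, the coefficients of
$\mu_6-\mu_3^2$, $\mu_3^2$, $\mu_4\eta^2$ and $\eta^6$ are
\[
a(3\delta)^2,\qquad 2B,\qquad 4a(3\delta)b+2B,\qquad
4b^2-2B+\sum_{0<s<s'}a(\delta+\delta^s+\delta^{s'})^2,
\]
where $B:=\sum_{s\ge1}b_s^2$. For polynomials, this is the constant of
\cite[(2.6)--(2.11)]{B}, by which $\sigma_C(f_k)^2$ is defined in
\cite{M}.

\section{Proof of Theorem 2}
The functions in Case $\sharp$ form a vector space, on which $F_N(f)$ and
$Z_0=Z_0(f)$ are linear. In particular,
$\Sigma_{ij}=\E[Z_0(f^{(i)})Z_0(f^{(j)})]$. For $\theta\in\mathbf{R}^d$,
Theorem \ref{thm1} applied to $\sum_i\theta_if^{(i)}$ gives
\[
\sum_i\theta_i\frac{F_N(f^{(i)})}{g_{\alpha/\alpha_c}(N)}
\stackrel{d}{\to}N(0,\theta\cdot\Sigma\theta),
\]
and the Cram\'er--Wold device finishes the proof. \qed

\medskip\noindent
{\bf Example.} In Case B, take $f^{(1)}(x)=x^2$ and
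$f^{(2)}(x)=x^4-8x^2$. Since $p^4(2\delta)=8$ and
$p^4(\delta+\delta^1)=4$, (\ref{ZAB}) gives $Z_0(f^{(1)})=X_0^2-\eta^2$
and $Z_0(f^{(2)})=4X_0X_{-1}$. Thus $\Sigma_{12}=0$, whereas
$\sigma_B(f^{(1)})\sigma_B(f^{(2)})\ne0$ unless $X_1^2$ is a.s.\ constant.

\section{Proof of Theorem 3}
Every loop in $[1,N]$ is uniquely of the form $y+n$, with $\min y=0$ and
$1\le n\le N-d$, where $d=d(y):=\max y\le|y|$. Taking expectations in
(\ref{trace}), we have
\[
\E[\Tr f(H_{\alpha,N})]=\sum_{\min y=0}c_y\,\E[X^y]
\bigl(S_{\nu(y)}(N)-e_N(y)\bigr),\qquad
e_N(y):=S_{\nu(y)}(N)-\sum_{n=1}^{N-d}v^{y+n}.
\]
The inequalities $(n+d)^{-\nu(y)\alpha}\le v^{y+n}\le n^{-\nu(y)\alpha}$
show that $0\le e_N(y)\le d$, and that $e_N(y)$ is nonincreasing in $N$
for $N\ge d$. Hence $e_N(y)$ converges. A loop with $\min y=0$ is
determined by its increments, so (\ref{count}) gives
\[
\sum_{\min y=0}|c_y|\,(1+|y|)\,C_X^{\nu(y)}<\infty.
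\]
By dominated convergence, the contribution of the $e_N(y)$ has a finite
limit. The conditions $\min y=0$ and $y_0=0$ each select one translate of
every loop, so what remains is $\sum_{k\ge0}A_kS_k(N)$, with
$\sum_k|A_k|<\infty$. For integers $k>1/\alpha$, the sums $S_k(N)$
converge and are bounded uniformly in $k$ and $N$. Thus
$\sum_{k>1/\alpha}A_kS_k(N)$ has a finite limit too. \qed

\end{document}
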